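# CALIBRATED CURE RECOVERY VIA A SINGLE COIN TOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the CURE unlearning framework recovers the retain-only next-token distribution from a factual model and a forget-amplified model, using a weight that is updated token by token. Its original proof conditions two mixtures on the prompt, conditions them again on the response prefix, and then eliminates the forget component. We prove the full theorem without these steps. One independent coin toss splits the factual distribution into an accepted part, which has the amplified law, and a rejected part, which has the retain law. The recovery formula is then the law of total probability, and all the weight identities are instances of Bayes' rule. The same split gives the framework's approximation bound from one subtraction.

## 1 INTRODUCTION

Unlearning can be posed as the recovery of one component of a mixture: a model has learned from retained and forgotten sources together, and the target is what the retained source alone would predict (Block et al., 2026). CURE (Anonymous, 2026) approaches this target through a second model in which the forgotten source has extra weight. Its main result, *Calibrated CURE Recovery* (Theorem 4.1 there), expresses the retain prediction as a signed combination of the two models and gives a recursion for the coefficients.

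The only earlier proof we know is the original one. It is elementary, but it carries the mixture equations through three levels (sequences, responses, and tokens) and obtains recovery and weight tracking by separate calculations. *Can both conclusions be read off from a single event?*

They can. To amplify the forget source, it suffices to reject some retain samples at random. The accepted samples follow the amplified law, and the rejected samples follow exactly the law we want to recover. The device comes from rejection sampling and positive–unlabeled learning (von Neumann, 1951; Elkan & Noto, 2008), and the resulting decomposition is known in the label-noise literature (Blanchard et al., 2016). Appendix A gives the precise connections. Our contributions are as follows:

- We prove Calibrated CURE Recovery under its original hypotheses from one probability calculation. The complete proof is Appendix B.1, and it invokes no lemma from earlier work.
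- We interpret the ideal decoder state as an acceptance probability, which has a purely multiplicative update.
- We derive the CURE approximation bound in a slightly stronger form, with a margin condition on the estimated weight only.

## 2 THE RETAIN–FORGET MODEL

**Prefixes.** A sequence consists of a prompt $x$ followed by a response $y$, written in a finite vocabulary after a common beginning-of-sequence (BOS) marker. Finished sequences are padded with an end token. We identify a string $h$ with the event that the sequence begins with $h$. For a sequence law $p$, we write $p(w\mid h)=p(hw)/p(h)$, where $hw$ is concatenation, and $p(\cdot\mid h)$ for the next-token distribution. The empty string is $\varnothing$, and $h_t=(x,y_{<t})$.

### 2.1 THE TWO OBSERVED LAWS

Let $p_R$ and $p_F$ be arbitrary retain and forget sequence laws. For $\alpha_0\in[0,1]$ and $\kappa>0$, the factual and amplified laws are

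$$
p_D=(1-\alpha_0)p_R+\alpha_0p_F,\qquad p_A=\frac{p_D+\kappa\alpha_0p_F}{1+\kappa\alpha_0}. \tag{1}
$$

This is the hypothesis of the original theorem (Anonymous, 2026, Eq. 25).

A factual sequence is generated by drawing a source $S\in\{R,F\}$ with $\Pr(S=F)=\alpha_0$ and then sampling from $p_S$. Call $h$ *supported* if $p_D(h)>0$. Its source posterior is

$$
r(h)=\Pr(S=F\mid h)=\frac{\alpha_0p_F(h)}{p_D(h)}. \tag{2}
$$

In particular, $r(\varnothing)=\alpha_0$. In the notation of CURE, $\alpha(x)=r(x)$ and $r_t=r(h_t)$.

### 2.2 RECOVERY FROM A KNOWN COMPONENT

Suppose three probability vectors satisfy $p_D=(1-r)p_R+rp_F$ with $0\le r<1$. Solving gives $p_R=(p_D-rp_F)/(1-r)$. Conversely, $\|p_D-p_R\|_1=r\|p_F-p_R\|_1$ determines $r$ when $p_F\ne p_R$. This is the *Bidirectional Mixture Identification* result of Anonymous (2026, Theorem 2.1), with its original proof.

That inversion needs a known component, and $p_F$ is unobserved. Our argument makes the observed law $p_A$ a component of $p_D$.

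## 3 RECOVERY BY REJECTION

For probability vectors $d,b$, a state $s$, and a likelihood ratio $\ell$, the CURE recovery and update maps are

$$
\mathcal R_\kappa(d,b,s)=\frac{(1+\kappa)d-(1+\kappa s)b}{\kappa(1-s)}\quad(s<1),\qquad \Phi(s,\ell)=\frac{(1+\kappa s)\ell-1}{\kappa}.
$$

**Theorem 3.1** (Calibrated CURE Recovery; Anonymous, 2026, Theorem 4.1). *Assume Eq. (1), and let $h_t$ be supported.*

(i) Retain prediction. *If $r_t<1$, then*

$$
p_R(\cdot\mid h_t)=\mathcal R_\kappa\big(p_D(\cdot\mid h_t),\,p_A(\cdot\mid h_t),\,r_t\big). \tag{3}
$$

(ii) Posterior tracking. *The source posterior satisfies*

$$
1+\kappa r_t=(1+\kappa\alpha_0)\frac{p_A(x,y_{<t})}{p_D(x,y_{<t})}=(1+\kappa\alpha(x))\frac{p_A(y_{<t}\mid x)}{p_D(y_{<t}\mid x)}. \tag{4}
$$

*For any prefix $h$ and any prompt or response token $v$ with $hv$ supported, however $v$ was chosen,*

$$
r(hv)=\Phi\!\left(r(h),\frac{p_A(v\mid h)}{p_D(v\mid h)}\right). \tag{5}
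$$

*Started from $\alpha_0$ at BOS, this recursion therefore reaches $r_1=\alpha(x)$ after the prompt and $r_t$ after $h_t$. Hence $p_D,p_A,\kappa,\alpha_0$ determine the posterior at every supported prefix, and the retain prediction wherever that posterior is below one.*

*Proof sketch.* Toss a coin with heads probability $1/(1+\kappa)$. Accept a factual sample if the coin shows heads or the source is $F$. Accepted samples have law $p_A$, rejected samples have law $p_R$, and the probability of acceptance given $h$ is $(1+\kappa r(h))/(1+\kappa)$. Total probability gives (i), and Bayes' rule gives (ii). Appendix B.1 is the complete proof.

**The decoder state.** Write $u$ for the probability of acceptance given the prefix read so far. The whole ideal decoder is then

$$
\underbrace{u\leftarrow\frac{1+\kappa\alpha_0}{1+\kappa}}_{\text{at BOS}},\qquad
\underbrace{u\leftarrow u\,\frac{p_A(v\mid h)}{p_D(v\mid h)}}_{\text{on reading }v},\qquad
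\underbrace{p_R(\cdot\mid h)=\frac{p_D(\cdot\mid h)-u\,p_A(\cdot\mid h)}{1-u}}_{\text{prediction}}.
$$

Thus exact recovery uses the two calibration parameters only through the overall acceptance rate.

## 4 STABILITY UNDER APPROXIMATION

Fix a context. In this section $p_R,p_F,p_D,p_A$ denote next-token probability vectors. Let $q_D,q_A$ be learned probability vectors and $\widehat r$ an estimated posterior.

**Proposition 4.1** (Approximate recovery). *Suppose Eq. (1) holds for these vectors with $r\in[0,1)$ in place of $\alpha_0$. Let $\eta\in(0,1)$, $\widehat r\in[0,1-\eta]$, and $z=\mathcal R_\kappa(q_D,q_A,\widehat r)$. Then*

$$
\|z-p_R\|_1\le\frac{1+\kappa}{\kappa\eta}\|q_D-p_D\|_1+\frac{1+\kappa(1-\eta)}{\kappa\eta}\|q_A-p_A\|_1+\frac{\|p_A-p_R\|_1}{\eta}\,|\widehat r-r|. \tag{6}
$$

*Proof sketch.* Subtract the accepted–rejected decomposition of $p_D$ from the corresponding decomposition of $q_D$ (Appendix B.2).

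The last coefficient is always at most $2/\eta$. When also $r\le1-\eta$, Eq. (6) implies the approximation theorem of Anonymous (2026, Theorem 3.1), as Appendix B.2 verifies.

## 5 DISCUSSION AND CONCLUSION

The table compares the steps of the two proofs of Theorem 3.1. Equation numbers in the left column refer to Anonymous (2026).

| Original proof (Appendices C.3 and C.4) | Present proof (Appendix B.1) |
|---|---|
| Marginalize the joint amplification law (Eq. 36) | Compute the acceptance probability |
| Derive both mixtures given the prompt (Eqs. 4 and 6) | Not needed |
| Derive both mixtures given the response prefix (Eq. 7) | Not needed |
| Eliminate the forget conditional (Eqs. 37–38) | Total probability |
| Marginalize again (Eq. 39), and factor prefix ratios for the updates | Bayes' rule |

The saving comes from representing amplification by an event. A decomposition by an event keeps its form under conditioning, so nothing has to be derived again at each level. The forget conditional never appears, which also removes the need for a convention at prefixes of zero forget probability.

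Theorem 3.1 concerns ideal laws. Whether training produces those laws is a separate question. We do not revisit the CURE results on auxiliary training or finite samples, and the recovery theorem does not depend on them.

## A RELATION TO EXISTING MIXTURE AND UNLEARNING RESULTS

**Mutual contamination.** Given two different mixtures of the same two sources, Blanchard et al. (2016, Section 3) rewrite each as a mixture of the other and one pure source, by matching coefficients. In the nondegenerate case, their lemma applied to Eq. (1) gives the sequence-level identity $p_D=u_0p_A+(1-u_0)p_R$ with $u_0=(1+\kappa\alpha_0)/(1+\kappa)$. This is the closest algebraic precedent. Our coin realizes their decomposition on the same probability space as $S$, which ties its weight to the source posterior at every prefix.

**Rejection sampling and positive–unlabeled learning.** Reweighting a law by random acceptance goes back to von Neumann (1951). Elkan & Noto (2008) observe that if positive examples are labeled at random with probability $c$, then the posterior probability of being labeled is $c$ times that of being positive. Equation (8) below is their identity, with "positive" read as "retain," "labeled" as "rejected," and $c=\kappa/(1+\kappa)$. We claim none of these devices as new. Our contribution is to recognize CURE's amplified law as the unlabeled population of this model and to prove the recovery theorem from that fact.

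**Unlearning at inference time.** Block et al. (2026) use Bayes' rule to write the retain law as the factual law tilted by a source posterior, which they learn with a classifier. Cong et al. (2026) estimate a logit correction toward the retain-only prediction using two assistant models. The amplification model, the maps $\mathcal R_\kappa$ and $\Phi$, and the statement of Theorem 3.1 are due to Anonymous (2026). The refinement in Proposition 4.1 can also be obtained by combining Eqs. 43, 49, and 50 of that paper.

## B PROOFS

### B.1 Proof of Theorem 3.1

Draw $S$ and a factual sequence as in Section 2.1. Independently toss a coin with heads probability $1/(1+\kappa)$, and let

$$
K=\{\text{heads}\}\cup\{S=F\}.
$$

Splitting on the coin gives, for every prefix $h$,

$$
\Pr(K\cap h)=\frac{p_D(h)+\kappa\alpha_0p_F(h)}{1+\kappa}. \tag{7}
$$

By Eq. (1), this is a positive constant times $p_A(h)$, so the sequence has law $p_A$ given $K$. For supported $h$, dividing by $p_D(h)$ gives

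$$
u(h):=\Pr(K\mid h)=\frac{1+\kappa r(h)}{1+\kappa}>0. \tag{8}
$$

**Part (i).** If $r(h)<1$, then $K^c\cap h$ has positive probability. Given $K^c=\{\text{tails},\,S=R\}$, the sequence has law $p_R$, because the coin is independent. The law of total probability therefore reads

$$
p_D(\cdot\mid h)=u(h)\,p_A(\cdot\mid h)+\big(1-u(h)\big)\,p_R(\cdot\mid h). \tag{9}
$$

Solving for $p_R(\cdot\mid h)$ and inserting Eq. (8) gives Eq. (3).

**Part (ii).** For any string $w$ with $hw$ supported, Bayes' rule reads

$$
u(hw)=u(h)\,\frac{p_A(w\mid h)}{p_D(w\mid h)}. \tag{10}
$$

Insert Eq. (8). The choices $(h,w)=(\varnothing,h_t)$ and $(h,w)=(x,y_{<t})$ give Eq. (4), and a single token $w=v$ gives Eq. (5). These identities hold for every supported string, so the rule that selects the tokens is irrelevant. Since $r(\varnothing)=\alpha_0$, iterating Eq. (5) computes $r$ along the prompt and the response. ∎

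### B.2 Proof of Proposition 4.1

Put $u=(1+\kappa r)/(1+\kappa)$ and $\widehat u=(1+\kappa\widehat r)/(1+\kappa)$. Equation (9), applied to one-token sequences at the empty prefix, and the definition of $z$ give

$$
p_D=u\,p_A+(1-u)p_R,\qquad q_D=\widehat u\,q_A+(1-\widehat u)z.
$$

Subtracting yields

$$
(1-\widehat u)(z-p_R)=(q_D-p_D)-\widehat u\,(q_A-p_A)+(u-\widehat u)(p_A-p_R).
$$

Take norms and use

$$
1-\widehat u\ge\frac{\kappa\eta}{1+\kappa},\qquad 0<\widehat u\le\frac{1+\kappa(1-\eta)}{1+\kappa},\qquad |u-\widehat u|=\frac{\kappa|r-\widehat r|}{1+\kappa}.
$$

This proves Eq. (6). ∎

**Deriving the original bound.** We have $p_A-p_D=(1-u)(p_A-p_R)$. If $r\le1-\eta$, then $1-u\ge\kappa\eta/(1+\kappa)$, so

$$
\frac{\|p_A-p_R\|_1}{\eta}\le\frac{(1+\kappa)\|p_D-p_A\|_1}{\kappa\eta^2}.
$$

For any intermediate auxiliary law $p_A^\dagger$, we also have $\|q_A-p_A\|_1\le\|q_A-p_A^\dagger\|_1+\|p_A^\dagger-p_A\|_1$. Substituting both inequalities into Eq. (6) gives Eq. 10 of Anonymous (2026). Their Eq. 11, for a repair map $\mathcal S$ and a retrained predictor $q_R$, then follows from

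$$
\|\mathcal S(z)-q_R\|_1\le\|\mathcal S(z)-z\|_1+\|z-p_R\|_1+\|p_R-q_R\|_1.
$$
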